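# Random Projection Codes of Intrinsic Length Characterize Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The length of a binary code built from random projections can sometimes be bounded in terms of the intrinsic dimension $d$ of the data alone. This paper asks for which norms and kernels this is possible. We allow any distribution-free linear measurements, any quantizer and any decoder. We show that if boundedly many measurements tell near points from far ones in all data sets of some Assouad dimension $d>2$, then the space is isomorphic to a Hilbert space. In every other Banach space that carries a suitable shift-invariant kernel, the critical value of $d$ is the supremum of the Rademacher types of the space. We also prove that every norm at Banach–Mazur distance $\Gamma$ from Euclidean requires $\Omega(d\log\log\Gamma)$ measurements, for a wide range of $d$. The binary codes of Raginsky and Lazebnik show that this bound is sharp.

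## 1 Introduction

Raginsky and Lazebnik [14] obtained binary codes by quantizing the random Fourier features [15] of a shift-invariant kernel on $\mathbb R^D$. They bounded the number of bits needed for a compact set by a multiple of its intrinsic dimension. The multiplier involves the second moment of the spectral measure, which grows with $D$ for the Gaussian kernel and is infinite for their other example, the Laplacian kernel. In Euclidean geometry, bounds free of $D$ are known for nearest-neighbor-preserving embeddings [8], for sign codes [13], and for Fourier features of Gaussian scale mixtures [5]. Much less is known for other norms. For subsets of $\ell_1^D$ of doubling dimension $d$, Emiris et al. [6] give a distribution-free near-neighbor embedding into dimension polynomial in $d\log D$, and they remark that heavy tails obstruct the analysis of a purely linear map. The known characterizations do not single out the Euclidean norm. A single distance can be sketched in boundedly many bits exactly when the norm embeds into $\ell_p$ with $p<1$ [1], which is true of $\ell_1$. Linear dimension reduction of Johnson–Lindenstrauss type fails in $L_p$ for $p\ne2$ [12], but it holds in some spaces that are not isomorphic to Hilbert space [9].

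In this paper, we ask which geometries admit projection codes whose length depends only on the intrinsic dimension. For any fixed $d>2$, the answer is Hilbert space and nothing else. More precisely, let $E$ be a Banach space that is not isomorphic to a Hilbert space, and let $p_E\in[1,2]$ be the supremum of its types. For $d>p_E$, no distribution-free scheme with boundedly many linear measurements works, however its output is processed. For $d<p_E$, the code of [14] is uniformly accurate at bounded length, for every kernel on $E$ (Theorem 2.7). We then determine the price of leaving Euclidean geometry. Every norm at distance $\Gamma$ from Euclidean needs $\Omega(d\log\log\Gamma)$ measurements (Theorem 2.8), while $O(d\log\log D)$ bits suffice with no moment assumption on the kernel (Theorem 2.9). The lower bounds are suggested by the fact that stable processes can have unbounded paths on small index sets [16]. To treat arbitrary measurements and norms, we use the colorful Carathéodory theorem to build a tiny low-dimensional cluster, one of whose points cancels the measurements of a long vector.

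## 2 Projection codes in normed spaces

All spaces are real, logarithms are to base 2, and $c,C$ are positive absolute constants. We write $B_V$ for the unit ball of $V$ and $\operatorname{aco}S$ for the convex hull of $S\cup-S$.

A *kernel* on a normed space $E$ is a continuous real positive definite function $K$ with $K(0)=1$ and $K(\alpha x)\le K(x)$ for $\alpha\ge1$. These are the conditions of [14]. We call $K$ *adapted* if also $\sup_{\|x\|\ge1}K(x)<1$. By the theorems of Bochner and Kolmogorov, there are random variables $\omega\cdot x$, linear in $x$, with $\mathbb Ee^{i\omega\cdot x}=K(x)$. The code $F^n$ of [14] consists of $n$ independent copies of the bit
$$F(x)=1_{\{\cos(\omega\cdot x+b)+t\ge0\}},$$
where $b\sim\mathrm{Unif}[0,2\pi]$, $t\sim\mathrm{Unif}[-1,1]$ and $\omega$ are independent. By Lemmas 2.2 and 2.3 of [14], the function $h_K(x-y)=\mathbb P\{F(x)\ne F(y)\}$ satisfies
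$$\frac4{\pi^2}(1-K)\le h_K\le\frac12\sqrt{1-K}.\tag{1}$$
The *error* of $F^n$ on a finite set $\mathcal X$ is $\max_{x,y\in\mathcal X}|\frac1nd_H(F^n(x),F^n(y))-h_K(x-y)|$, where $d_H$ is the Hamming distance.

**Definition 2.1** *A finite set $\mathcal X\subset E$ of diameter at most 4 is a $d$-dimensional data set if, with $A=2^{12}$ and for all $0<r\le R$,*
$$\text{every subset of diameter}\le R\text{ is covered by at most }(AR/r)^d\text{ sets of diameter}\le r.\tag{2}$$

This is Assouad's condition, and any larger constant $A$ would serve equally well. The doubling dimension used in [8, 14] agrees with $d$ up to a constant factor.

**Definition 2.2** *Let $\dim E<\infty$ and $0<\eta\le1/2$. A projection scheme of size $n$ is a random pair $(T,\Delta)$, where $T:E\to\mathbb R^n$ is linear and $\Delta:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is arbitrary (jointly measurable in its arguments and the randomness). It separates $\mathcal X$ if*
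$$\Delta(Tx_0,Tx)<\Delta(Tx_0,Ty)\quad\text{for all }x_0,x,y\in\mathcal X\text{ with }\|x-x_0\|\le\eta,\ \|y-x_0\|\ge1.$$
*Let $n(E,d,\eta)$ be the least size of a scheme that separates each $d$-dimensional data set with probability at least $2/3$. If $\dim E=\infty$, take the supremum over finite-dimensional subspaces.*

Quantization can be absorbed into $\Delta$, so $F^n$ with the Hamming distance is a projection scheme of size $n$. By (1), if $K$ is adapted and $\eta$ is small, it separates every set on which its error is small enough.

In Hilbert space, a normalized Gaussian matrix preserves all distances in a $d$-dimensional data set, $d\ge1$, up to an expected maximum error of $C\sqrt{d/n}$. This follows from the matrix deviation inequality and Dudley's bound [18]. Hence $n(E,d,\eta)=O_E(d)$ for small $\eta$ whenever $E$ is isomorphic to a Hilbert space.

**Tools from convexity.** Let $\sigma_a$ be independent random signs and $g_a$ independent standard Gaussians. For $1\le q\le2$, let $\tau_q(E)$ and $\kappa(E)$ be the least constants, possibly infinite, such that all finite families $(x_a)$ satisfy
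$$\Big(\mathbb E\Big\|\sum_a\sigma_ax_a\Big\|^2\Big)^{1/2}\le\tau_q\Big(\sum_a\|x_a\|^q\Big)^{1/q},\qquad\sum_a\|x_a\|^2\le\kappa^2\,\mathbb E\Big\|\sum_ag_ax_a\Big\|^2.$$
Put $p_E=\sup\{q\in[1,2]:\tau_q(E)<\infty\}$, and let $\Gamma(E)$ be the Banach–Mazur distance from $E$ to a Hilbert space. We use the following classical facts.

(F1) Every finite family in $\mathbb R^n$ has a subfamily of at most $n$ vectors that represents each member with coefficients in $[-1,1]$. (Take a basis of the span of maximal volume.)

(F2) (Bárány [3].) A point in the convex hull of each of $S_0,\dots,S_n\subset\mathbb R^n$ is a convex combination of some $s_0\in S_0,\dots,s_n\in S_n$.

(F3) (Kwapień [10]; see [7, Sec. 7.3] for the version with Gaussian cotype.) $\Gamma(E)\le\tau_2(E)\kappa(E)$. Also, $\Gamma(E)\le\sqrt{\dim E}$ by John's theorem.

(F4) (Nikishin; see [19, III.H].) Let $E$ be a Banach space with $\tau_p(E)<\infty$, and let $x\mapsto\omega\cdot x$ be linear and continuous in probability. For every $\epsilon>0$ there are an event $\Omega_0$ of probability at least $1-\epsilon$ and a number $M$ such that $\mathbb P(\Omega_0\cap\{|\omega\cdot x|>s\})\le M(\|x\|/s)^p$ for all $x$ and all $s>0$.

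(F5) (Kahane; see [11, Ch. 4].) A sum $Z=\sum_a\sigma_ax_a$ satisfies $\mathbb P\{\|Z\|>s(\mathbb E\|Z\|^2)^{1/2}\}\le2e^{-cs^2}$.

**Making a far point look near.** To prove $n(E,d,\eta)>n$, it suffices by averaging to find a random data set that every *fixed* pair $(T,\Delta)$ of size $n$ separates with probability at most $0.62$. Suppose that $\xi,\xi'$ are i.i.d., that $\zeta$ is independent of $\xi'$, and that the laws of $T\zeta$ and $T\xi$ are within total variation distance $s$. By symmetry,
$$\mathbb P\{\Delta(0,T\xi')<\Delta(0,T\zeta)\}\le\tfrac12+s.\tag{3}$$
Our first use of (3) adapts the Gaussian testing argument for linear sketches of moments [2].

**Lemma 2.3** *For $d\ge1$, $n(E,d,\eta)\ge c\eta^2\kappa(E)^2$.*

**Proof:** We may assume $\dim E<\infty$. Choose nonzero $x_a$ such that $\xi=\sum g_ax_a$ has $\mathbb E\|\xi\|^2=\eta^2/100$ and $S=\sum\|x_a\|^2\ge\eta^2\kappa^2/200$. Independently, draw a copy $\xi'$ of $\xi$, and let $z=2x_a/\|x_a\|$ with probability $\|x_a\|^2/S$. Take $\mathcal X=\{0,\xi',z+\xi\}$, unless $\|\xi\|$ or $\|\xi'\|$ exceeds $\eta$. In that case, which has probability at most $0.02$, take $\mathcal X=\{0\}$.

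The vector $T\xi$ is Gaussian with covariance $\Sigma=\sum(Tx_a)(Tx_a)^\top$, and $Tz$ lies in the range of $\Sigma$. By Pinsker's inequality, a shift by $Tz$ changes its law by at most $\frac12((Tz)^\top\Sigma^+Tz)^{1/2}$, where $\Sigma^+$ is the pseudoinverse. Since $\mathbb E(Tz)^\top\Sigma^+Tz\le4n/S$, (3) bounds the probability of separation by $0.52+\sqrt{n/S}$. This is at most $0.62$ when $n\le S/100$. $\blacksquare$

By (F3), it remains to exploit large type constants, and this needs larger data sets. Call a finite set $W\subset\epsilon B_E$ a *$(d,\epsilon)$-tree* if its points can be named by distinct binary strings of equal length so that points whose names agree in the first $i$ bits are within distance $\epsilon2^{-i/d}$. A small perturbation makes a tree satisfy (2).

**Lemma 2.4** *Let $d\ge1$, let $W$ be a $(d,\epsilon)$-tree, and let $V\subset E$ be a subspace of dimension $\lceil3d\rceil$. There is a map $\ell:W\to16\epsilon B_V$ such that $Y=\{w+\ell(w):w\in W\}$ satisfies (2), even after any two points are added to it.*

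**Proof:** For $j\ge0$, let the $j$th segment of a name consist of the bits with positions in $(3dj,3d(j+1)]$. By a volume bound, $B_V$ contains $2^{\lceil3d\rceil}$ points at mutual distances at least $1/2$. Encode the $j$th segment of the name of $w$ injectively by one such point $e_j(w)$, and put $\ell(w)=14\epsilon\sum_j8^{-j}e_j(w)$.

Suppose that two names share exactly $i$ initial bits and first differ in segment $j$. Then $8^{-j-1}\le2^{-i/d}\le2\cdot8^{-j}$. The two values of $\ell$ differ by between $3\epsilon8^{-j}$ and $32\epsilon8^{-j}$, and the two points of $W$ differ by at most $2\epsilon8^{-j}$. So the corresponding points of $Y$ satisfy
$$\tfrac12\epsilon2^{-i/d}\le\|y-y'\|\le272\,\epsilon2^{-i/d}.$$
Now take a subset of $Y$ with at least two points and diameter at most $R$. If its longest common prefix has length $i$, then $\epsilon2^{-i/d}\le2R$. Sorting by the next $\lceil d\log(544R/r)\rceil$ bits gives at most $2(544R/r)^d$ pieces of diameter at most $r$. Finally, $2(544R/r)^d+2\le(AR/r)^d$. $\blacksquare$

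Our trees are built from finitely many finite lists $L_j$ of vectors and positive integers $m$ and $\nu_j$. A *combination* is a vector
$$u=\sum_j\sum_{s=1}^m\lambda_{js}v_{js},\qquad v_{js}\in L_j,\quad|\lambda_{js}|\le1.$$
To *round* it, divide $[-1,1]$ into $2^{\nu_j}$ equal intervals and replace each $\lambda_{js}$ by the midpoint of its interval. Let $W$ be the set of all rounded combinations.

**Lemma 2.5** *Let $d\ge1$, $4d\le\dim E<\infty$ and $\epsilon=\eta/(10^5d)$. Suppose that a vector $z$ and lists $L_j$ are drawn at random from finitely many possibilities, so that:*

*(i) $W$ is always a $(d,\epsilon)$-tree, $\sum_j\max_{v\in L_j}\|v\|\le\epsilon$, and $m\sum_j|L_j|2^{-\nu_j}\le0.02$;*

*(ii) for each linear $T:E\to\mathbb R^n$, with probability at least $0.9$, we have $\frac32\le\|z\|\le\frac52$ and $Tz=Tu$ for some combination $u$.*

*Then $n(E,d,\eta)>n$.*

**Proof:** Given $z$ and the lists, take $V,\ell,Y$ as in Lemma 2.4. Define
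$$\xi=\xi_V+\sum_j\frac1{|L_j|}\sum_{v\in L_j}\xi_{j,v}\,v,$$
where $\xi_V$ is uniform on $(\eta/2)B_V$, each entry of each list has its own $\xi_{j,v}\sim\mathrm{Unif}[-1,1]$, and all are independent. Let $\xi'$ be an independent copy of $\xi$. If $\frac32\le\|z\|\le\frac52$, put
$$\mathcal X=\{0,\xi'\}\cup(z+\xi-Y),$$
and otherwise put $\mathcal X=\{0\}$. We have $\|\xi'\|\le\eta$, and all points of $z+\xi-Y$ are within $\eta/2+18\epsilon<1/2$ of $z$, so their norms lie in $[1,3]$. By Lemma 2.4, $\mathcal X$ is a $d$-dimensional data set.

Fix $(T,\Delta)$, and condition on an outcome of $z$ and the lists as in (ii). Let $w$ be the rounding of $u$, and put $\zeta=z+\xi-w-\ell(w)\in\mathcal X$. The choice of $w$ does not depend on $\xi$ or $\xi'$, and
$$T\zeta=T\big(\xi+(u-w)-\ell(w)\big).$$
Adding $u-w$ amounts to shifting the variables $\xi_{j,v}$ by a total of at most $m\sum_j|L_j|2^{-\nu_j}$. This changes their joint law by at most $0.01$. Subtracting $\ell(w)$ changes the law of $\xi_V$ by at most $1-(1-32\epsilon/\eta)^{4d}<0.01$. By (3), the conditional probability of separation is at most $0.52$. The unconditional probability is therefore at most $0.62$. $\blacksquare$

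**From long vectors to short ones.** The next lemma expresses the measurements of a random signed sum through those of short vectors, which are chosen without knowledge of $T$. Its first step is a leave-one-out argument familiar from randomized linear programming [4].

**Lemma 2.6** *Let $1<q\le2$ and $0<\beta<1$. Let $z=\sum\sigma_ax_a$ with $x_a\ne0$ and $\mathbb E\|z\|^2=4$, and suppose that $\theta=(\sum\|x_a\|^q)^{1/q}\le1/2$. Independently, draw i.i.d. vectors $u_1,u_2,\dots$, each equal to $x_a/\|x_a\|$ with probability $\|x_a\|^q/\theta^q$. There is an integer $\bar k$ such that, for each linear $T:E\to\mathbb R^n$, with probability at least $1-\beta-7\theta^2$, we have $\frac32\le\|z\|\le\frac52$ and*
$$Tz\in\frac{8n^4\theta}\beta\operatorname{aco}\big\{k^22^{-k/q}\,Tu_i:\ 1\le k\le\bar k,\ 1\le i\le2^k\big\}.\tag{4}$$

**Proof:** The Efron–Stein inequality gives $\operatorname{Var}\|z\|\le\sum\|x_a\|^2\le\theta^2$. Hence $1.9\le\mathbb E\|z\|\le2$, and by Chebyshev's inequality the condition on $\|z\|$ fails with probability at most $7\theta^2$.

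Let $G$ be the event that every possible value occurs among $u_1,\dots,u_{2^{\bar k}}$. Choose $\bar k$ so that $\mathbb P(G)\ge1-\beta/2$. On $G$, the set $\operatorname{aco}\{\cdots\}$ in (4) is the unit ball of a norm $|\cdot|$ on the span of the $Tx_a$.

Let $u$ be one more independent sample. By (F1), in any finite family in $\mathbb R^n$ at most $n$ members lie outside $n\operatorname{aco}(\text{the other members})$. So, by exchangeability,
$$\mathbb P\big\{Tu\notin n\operatorname{aco}\{Tu_i:i\le2^k\}\big\}\le n2^{-k}.$$
The first $k\ge1$ for which the inclusion holds therefore takes a given value $k$ with probability at most $n2^{1-k}$. On $G$ this first $k$ is at most $\bar k$, and $|Tu|\le n2^{k/q}/k^2$. Thus
$$\mathbb E\big[1_G|Tu|^q\big]\le\sum_{k\ge1}\big(n2^{k/q}/k^2\big)^q\,n2^{1-k}\le4n^3.$$
By John's theorem, $|\cdot|$ is within a factor $\sqrt n$ of a Euclidean norm, so on $G$
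$$\mathbb E_\sigma|Tz|^q\le\Big(n\sum_a|Tx_a|^2\Big)^{q/2}\le n\sum_a|Tx_a|^q=n\theta^q\,\mathbb E_u|Tu|^q.$$
Hence $\mathbb E[1_G|Tz|^q]\le4n^4\theta^q$. By Markov's inequality, the probability that $G$ holds and $|Tz|>8n^4\theta/\beta$ is at most $\beta/2$. $\blacksquare$

**The critical dimension.** We can now prove our main result.

**Theorem 2.7** *Let $E$ be a Banach space that is not isomorphic to a Hilbert space.*

*(a) If $d>p_E$, then $n(E,d,\eta)=\infty$ for every $\eta$.*

*(b) If $d<p_E$, then for every kernel $K$ on $E$ and every $\delta>0$ there is an $n$ such that, on each $d$-dimensional data set, $F^n$ has error at most $\delta$ with probability at least $2/3$. If $K$ is adapted, it follows that $n(E,d,\eta)<\infty$ for small $\eta$.*

*In particular, for any fixed $d>2$, a Banach space has $n(E,d,\eta)<\infty$ for some $\eta$ if and only if it is isomorphic to a Hilbert space.*

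**Proof:** (a) If $\tau_2(E)<\infty$, then $\kappa(E)=\infty$ by (F3), and Lemma 2.3 applies. Otherwise there is $q\in(1,2]$ with $q<d$ and $\tau_q(E)=\infty$, so Lemma 2.6 is available with arbitrarily small $\theta$. Fix $n$ and $\eta$. We verify the hypotheses of Lemma 2.5 with $m=1$, in a sufficiently large finite-dimensional subspace containing all the vectors used.

Name the pairs $(k,i)$ with $i\le2^k$ by a prefix-free code with lengths $l(k,i)\le k+2\log k+1$. Since $q<d$, there is a constant $c_0=c_0(q,d)$ with
$$k^22^{-k/q}\le c_0\,2^{-l(k,i)/d}.\tag{5}$$
Put $J=100n(n+1)$, $\beta=1/(100J)$ and $N_0=0$. For $j=1,\dots,J$ in turn, set
$$s_j=\epsilon\,2^{-j-1}2^{-N_{j-1}/d}/c_0.$$
Apply Lemma 2.6, with fresh randomness and with $\theta$ so small that $8n^5\theta/\beta\le s_j$ and $7\theta^2\le\beta$. Call the resulting signed sum $z_j$, and let $L_j$ list the vectors $s_jk^22^{-k/q}u_i$ for $k\le\bar k$, $i\le2^k$. Choose $\nu_j$ with $|L_j|2^{-\nu_j}\le0.02/J$.

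Name a rounded term $\lambda v$, $v\in L_j$, by the codeword of $v$ followed by the $\nu_j$ binary digits that locate $\lambda$ in $[-1,1]$. Pad these strings to a common length, and call that length $N_j-N_{j-1}$. A rounded combination is named by concatenating the names of its terms; if it has several names, keep one. Finally, let $z$ be one of $z_1,\dots,z_J$, chosen uniformly and independently.

To check (i), note first that $\sum_j\max_{L_j}\|v\|\le\sum_jc_0s_j\le\epsilon$. Let two names agree in their first $N_{j-1}+l$ bits, where $0\le l<N_j-N_{j-1}$. Their terms before the $j$th coincide. We claim that their $j$th terms differ by at most $2c_0s_j2^{-l/d}$. If both codewords are longer than $l$, this follows from (5). Otherwise the codewords coincide and have some length $l_0\le l$. The coefficients then differ by at most $2^{1-(l-l_0)}$, and the claim follows from (5) and $d\ge1$. The terms with index $j'>j$ differ by at most $2c_0s_{j'}$. The total difference is at most
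$$\sum_{j'\ge j}\epsilon2^{-j'}2^{-(N_{j-1}+l)/d}\le\epsilon2^{-(N_{j-1}+l)/d},$$
so $W$ is a $(d,\epsilon)$-tree.

To check (ii), fix $T$. With probability at least $0.98$, all $j$ satisfy $\frac32\le\|z_j\|\le\frac52$ and $nTz_j\in\operatorname{aco}TL_j$. Apply (F1) to the family $(Tz_j)$, remove the subfamily it provides, and repeat. This gives disjoint index sets $I_0,\dots,I_n$, each of size at most $n$. With probability at least $0.99$, the index of $z$ belongs to none of them. In that case
$$Tz\in n\operatorname{aco}\{Tz_j:j\in I_s\}\subset\operatorname{aco}\bigcup_{j\in I_s}TL_j\qquad(s=0,\dots,n).$$
By (F2), $Tz=\sum_s\lambda_sTv_s$ with $|\lambda_s|\le1$ and $v_s\in\bigcup_{j\in I_s}L_j$. The $v_s$ come from different lists, so $\sum_s\lambda_sv_s$ is a combination. Lemma 2.5 gives $n(E,d,\eta)>n$, and $n$ was arbitrary.

(b) We combine (F4) with Kolmogorov's chaining argument. Choose $p>d$ with $\tau_p(E)<\infty$, and apply (F4) with $\epsilon=\delta/15$. Continuity in probability follows from that of $K$.

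Take $2^{-j}$-nets $\mathcal N_j\subset\mathcal X$ of size at most $(4A2^j)^d$, so that $\mathcal N_j=\mathcal X$ for large $j$. Link each point of $\mathcal N_{j+1}$ to a point of $\mathcal N_j$ within distance $2^{-j}$. Put $\gamma=(p-d)/(2p)$. The probability that $\Omega_0$ holds and some such link $(x,x')$ has $|\omega\cdot(x-x')|>2^{-\gamma j}$ is at most $M(8A)^d2^{-j(p-d)/2}$.

Summing over $j$, we find $J$, independent of $\mathcal X$, with the following property. Outside an event $H$ of probability at most $2\epsilon$, every $x\in\mathcal X$ satisfies $|\omega\cdot(x-\pi x)|\le\epsilon$, where $\pi x$ is its ancestor in $\mathcal N_J$. For $x'\in\mathcal N_J$, the event
$$H_{x'}=H\cup\{|\cos(\omega\cdot x'+b)+t|\le\epsilon\}$$
has probability at most $3\epsilon$, and outside it $F(x)=F(x')$ whenever $\pi x=x'$.

By Hoeffding's inequality, for some $n$ independent of $\mathcal X$, with probability at least $2/3$ the empirical frequencies of all the events $H_{x'}$ and $\{F(x')\ne F(y')\}$, $x',y'\in\mathcal N_J$, are within $\epsilon$ of their probabilities. The error on $\mathcal X$ is then at most $\epsilon+2\cdot4\epsilon+2\cdot3\epsilon=\delta$.

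The last assertion follows from (a), from $p_E\le2$, and from the remark on Gaussian matrices after Definition 2.2. $\blacksquare$

**The cost of a non-Euclidean norm.** The proof of (a) used a sequence of ever worse violations of the type inequality. A finite-dimensional space has no such sequence. We now extract many scales from a single violation, by summing the samples $u_i$ in blocks.

**Theorem 2.8** *There are absolute constants $c,\Gamma_0>0$ such that the following holds. If $E$ is a finite-dimensional normed space with $\Gamma=\Gamma(E)\ge\Gamma_0$, and if $d\ge168$ and $d/\eta\le2^{\sqrt{\log\Gamma}}$, then*
$$n(E,d,\eta)\ge c\,d\log\log\Gamma.$$

**Proof:** Put
$$\Lambda=\log\Gamma,\qquad m=\lfloor d/168\rfloor,\qquad P=\lfloor\tfrac13\log\Lambda\rfloor,\qquad n=mP-1.$$
We show that $n(E,d,\eta)>n$, taking $\Gamma_0$ large enough throughout. Note that $m\le2^{\sqrt\Lambda}$, $n\le2^{2\sqrt\Lambda}$ and $\dim E\ge\Gamma^2\ge4d$.

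If $\kappa(E)\ge\sqrt\Gamma$, Lemma 2.3 suffices. By (F3), we may thus assume $\tau=\tau_2(E)\ge\sqrt\Gamma$. Apply Lemma 2.6 with $q=2$, $\theta\le3/\tau$ and $\beta=0.01$. For each $T$, with probability at least $0.98$, we get $\frac32\le\|z\|\le\frac52$ and
$$Tz\in\operatorname{aco}\{a_kTu_i:k\le\bar k,\ i\le2^k\},\qquad a_k=2400\,n^4k^22^{-k/2}/\tau.\tag{6}$$

*Scales.* Let $r_j=2^{-2^j}$, and let $j_0$ be the least $j$ with $2^j\ge10\sqrt\Lambda$. For $j\ge j_0$, and $\epsilon$ as in Lemma 2.5,
$$4800\,n^4m\,r_j\le1,\qquad4\sqrt{r_j}\le\epsilon.\tag{7}$$
Say that $j\ge j_0$ *serves* $k\le\bar k$ if
$$k^2\le1/r_j\qquad\text{and}\qquad r_j^{-8}\le\max\{2^k,\tau\}.$$
With $k^*=\max\{k,\Lambda\}$, every $j$ such that $10\sqrt{k^*}\le2^j\le k^*/16$ serves $k$. So each $k$ is served by at least $P$ consecutive values of $j$. We use the indices from $j_0$ up to the last one that serves some $k$.

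*Lists.* Fix $j$ and write $r=r_j$. For each $k$ that $j$ serves, divide $\{1,\dots,2^k\}$ into $\min\{2^k,r^{-8}\}$ equal blocks. For each block $B$, draw $r^{-11}$ sums $Z=\sum_{i\in B}\sigma_iu_i$ with fresh independent signs, and put the vectors $2a_kZ$ in $L_j$. There are at most $r^{-9}$ blocks in all. Pad $L_j$ with zeros to length $r^{-20}$, and replace any entry of norm greater than $r/m$ by zero.

Such replacements are unlikely. If $2^k\ge r^{-8}$, then $(\mathbb E_\sigma\|Z\|^2)^{1/2}\le\tau2^{k/2}r^4$ by the definition of $\tau$. By (F5) and (7), except with probability $2e^{-c/r^2}$,
$$\|2a_kZ\|\le4800\,n^4k^2r^3\le r/m.$$
If $2^k<r^{-8}$, then $\|Z\|=1$ and $\tau\ge r^{-8}$, so the same bound always holds.

*Condition (ii).* Fix $T$, the $u_i$ and a block $B$. Let $\Sigma=\sum_{i\in B}(Tu_i)(Tu_i)^\top$. On the range of $\Sigma$, the vector $U=\Sigma^{-1/2}TZ$ has $\mathbb EUU^\top=I$ and $\mathbb E\|U\|_2^4\le3n^2$. By Chebyshev's inequality in the Frobenius norm, the average of the $r^{-11}$ sampled matrices $UU^\top$ is at least $I/2$, except with probability $12n^2r^{11}$. When it is, every linear functional $\phi$ satisfies
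$$\max_Z\phi(TZ)^2\ge\frac12\sum_{i\in B}\phi(Tu_i)^2,$$
the maximum being over the sampled sums. By the separation theorem, $Tu_i\in2\operatorname{aco}\{TZ\}$ for all $i\in B$.

The probability that any block fails in this way, or that any entry is replaced, is at most
$$\sum_{j\ge j_0}\big(12n^2r_j^2+2r_j^{-20}e^{-c/r_j^2}\big)\le0.01.$$
Outside this event, $a_kTu_i\in\operatorname{aco}TL_j$ whenever $j$ serves $k$ and $i\le2^k$. Every residue class modulo $P$ contains an index serving any given $k$. Hence (6) gives
$$Tz\in\operatorname{aco}\bigcup_{j\equiv s\ (\mathrm{mod}\ P)}TL_j\qquad(s=1,\dots,P).$$
Take $m$ copies of each of these $P$ sets, which makes $n+1$ sets, and apply (F2). We obtain $Tz=Tu$, where $u$ uses at most $m$ vectors from each residue class, with coefficients in $[-1,1]$. It uses at most $m$ from each list, so it is a combination.

*Condition (i).* Take $\nu_j=22\cdot2^j$. By (7), $m\sum_j|L_j|2^{-\nu_j}=m\sum_jr_j^2\le0.02$ and $\sum_jr_j\le\epsilon$. Name a rounded combination by recording its vectors and coefficients in increasing order of $j$. This takes $42m2^j$ bits for index $j$. If two names first differ at index $j$, they share $i<84m2^j\le d2^{j-1}$ initial bits, so $2^{-i/d}\ge\sqrt{r_j}$. The two points are within $2\sum_{j'\ge j}r_{j'}\le4r_j\le\epsilon2^{-i/d}$, by (7). Thus $W$ is a $(d,\epsilon)$-tree, and Lemma 2.5 completes the proof. $\blacksquare$

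**A matching code.** Finally, we bound the error of $F^n$ in every intrinsic dimension. The proof is by chaining with a final bracketing step [17]. At fine scales we square the scale at each step, and each step costs only $O(d)$ bits.

**Theorem 2.9** *Let $K$ be any kernel on $\mathbb R^D$, $D\ge4$, and let $\rho(x,y)=\sqrt{1-K(x-y)}$. Let $d\ge1$. Suppose that, for each integer $j\ge1$, the finite set $\mathcal X$ can be partitioned into at most $2^{dj}$ cells of $\rho$-diameter at most $2^{-j}$. Then the expected error of $F^n$ on $\mathcal X$ is at most*
$$C\left(\sqrt{\frac dn}+\frac{d\log\log D}n\right).$$

**Proof:** We first show that a finite set $S$ of $\rho$-diameter at most $r$ satisfies
$$\mathbb P\{F\text{ is not constant on }S\}\le3Dr.\tag{8}$$
Fix $x_0\in S$. By (F1), there are at most $D$ vectors $v_i\in S-x_0$ such that $|\omega\cdot(x-x_0)|\le Q=\sum_i|\omega\cdot v_i|$ for all $x\in S$. Given $\omega$ and $t$, the phase $\omega\cdot x_0+b$ is uniform on the circle, and the bit changes at only two phases. So the probability in (8) is at most $\mathbb E\min\{1,Q\}\le\sum_i\mathbb E\min\{1,|\omega\cdot v_i|\}$. From $\min\{1,s^2\}\le7(1-\frac{\sin s}s)$ and the monotonicity of $K$ along rays,
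$$\mathbb E\min\{1,(\omega\cdot v_i)^2\}\le7\int_0^1\big(1-K(\alpha v_i)\big)\,d\alpha\le7r^2.$$
The Cauchy–Schwarz inequality now gives (8).

We may assume $n\ge4d$. Put $J=\lceil\log(n/d)\rceil$ and
$$Z(x,y)=d_H(F^n(x),F^n(y))-nh_K(x-y).$$
Let $\pi_jx$ be a fixed representative of the level-$j$ cell of $x$, with $\pi_0$ constant. By (1), $\mathbb P\{F(\pi_jx)\ne F(\pi_{j'}x)\}\le2^{-j}$ for $j\le j'$.

There are at most $2^{4dj}$ increments $Z(\pi_jx,\pi_jy)-Z(\pi_{j-1}x,\pi_{j-1}y)$. Each is a sum of $n$ independent centered variables, bounded by 2 and of variance at most $2^{2-j}$. Bernstein's inequality yields
$$\mathbb E\max_{x,y}|Z(\pi_Jx,\pi_Jy)|\le C\sum_{j=1}^J\Big(\sqrt{n2^{-j}dj}+dj\Big)\le C\sqrt{nd}.\tag{9}$$

Next, a binomial variable $B$ with $n$ trials and success probability at most $2^{-j}$ has $\mathbb E2^{jB/2}\le\exp(n2^{-j/2})$. By Jensen's inequality, the maximum of at most $2^{3dj}$ such variables has expectation at most
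$$6d+3n2^{-j/2}.\tag{10}$$
Put $j_k=2^kJ$, and let $k_1\ge0$ be least with $2^{j_{k_1}}\ge3D$. For $0\le k\le k_1$, apply (10) with $j=j_k$ to the Hamming distances between the codes of $\pi_{j_k}x$ and $\pi_{j_{k+1}}x$. By (8), we can apply it once more, with $j=j_{k_1}$, to the numbers of nonconstant bits on the cells of level $2j_{k_1}$. Summing,
$$\mathbb E\max_xd_H(F^n(x),F^n(\pi_Jx))\le6d(k_1+2)+Cn2^{-J/2}\le C\big(d\log\log D+\sqrt{nd}\big).$$
By the triangle inequality, $|Z(x,y)-Z(\pi_Jx,\pi_Jy)|$ is at most twice this maximum plus $n2^{-J}$. Together with (9), this proves the theorem. $\blacksquare$

## 3 Examples and discussion

For $1\le p\le2$, the kernel $\exp(-\|x\|_p^p)$ is adapted to $\ell_p$, and $p_{\ell_p}=p$. By Theorem 2.7, when $p<2$ the critical dimension is exactly $p$. Below it, the code of [14] has length independent of $D$. Above it, no choice of projections, quantizer and decoder achieves this. The critical dimension thus starts at 1 for the Laplacian kernel, rises to 2 as $p\to2$, and jumps to infinity at the Gaussian kernel. In particular, the number 2 in the characterization of Hilbert space cannot be lowered.

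Next, let $E$ be any $D$-dimensional subspace of $L_1$, so that $K(x)=e^{-\|x\|}$ is a kernel on $E$. Since $\rho(x,y)^2\le\|x-y\|$, a $d$-dimensional data set meets the hypothesis of Theorem 2.9 with $16d$ in place of $d$. By (1), $h_K\le0.05$ at distances up to $0.01$, and $h_K>0.25$ at distances of 1 or more. An error of $0.1$ therefore ensures separation. In the range of Theorem 2.8, we conclude that
$$c\,d\log\log\Gamma(E)\le n(E,d,0.01)\le C\,d\log\log D.$$
The two sides have the same order whenever $\Gamma(E)$ is at least a fixed power of $D$. This includes $\ell_p^D$ for fixed $1\le p<2$, where $\Gamma=D^{1/p-1/2}$. So Theorem 2.8 is sharp as a function of $d$ and $\Gamma$. For these spaces, the number of bits that the code of [14] needs is within a constant factor of the least possible number of unquantized linear measurements.

The lower bounds concern encoders that see the data through linear measurements, and some such restriction is necessary. For example, $O(d)$ Gaussian projections of the infinite-dimensional feature vector of the Laplacian kernel separate a $d$-dimensional data set in $\ell_1$, but they are nonlinear functions of the data. We leave open the endpoint $d=p_E$ of Theorem 2.7, and in particular whether data sets of dimension exactly two already characterize Hilbert space.
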